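# Best-Arm Identification and Data Compression in Correlated Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many samples correlation between arms can save in best-arm identification when the correlation itself has to be learned. A user may be shown several of the $K$ arms, each observed reward costs one sample, and the answer must be right with probability $1-\delta$ under every joint law of the rewards. We show that this problem is equivalent to learning to compress a user's reward vector.

Let $\mathcal F$ be any class of nondegenerate joint laws of discrete rewards with gaps of order $\Delta$. Let $H_{\mathcal F}(n)$ be the smallest cross-entropy that a learner can guarantee on $\mathcal F$ after $n$ samples. Among algorithms that stay correct when the population drifts, the optimal expected number of samples on $\mathcal F$ is
$$\min_{n\ge 0}\Big\{n+\Big(\frac{H_{\mathcal F}(n)}{\Delta^2}+\frac K\Delta\Big)\log\frac1\delta\Big\},$$
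for every $\delta\le 1/100$ and up to factors polylogarithmic in $K/\Delta$. The effective number of arms is therefore a code length. The upper bound turns any probabilistic model of the users into an identification algorithm. The lower bound builds such a model from the runs of any identification algorithm. Without robustness to drift, the same model can still be built with polynomially more samples, and we prove that a polynomial overhead is then necessary.

## 1 Introduction

In fixed-confidence best-arm identification, a player samples from $K$ arms until it can name the arm of largest mean with error probability at most $\delta$. If every suboptimal arm trails the best by about $\Delta$, the classical cost is about $K\Delta^{-2}\log(1/\delta)$ samples [1, 2, 3]. In advertising, recommendation and clinical trials, however, one user's responses to different arms are strongly dependent. One would like to replace $K$ by a much smaller effective number of arms.

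**Best-arm identification with trusted correlations.** Gupta, Joshi and Yağan [4] obtained such a reduction. Their player is given *pseudo-rewards*, which are upper bounds on the conditional mean of one arm given the reward of another. Their C-LUCB algorithm pays the $\log(1/\delta)$ term only for a set of competitive arms. They propose to obtain pseudo-rewards from surveys in which each user tries several arms, possibly in another demographic. Their guarantee assumes that the resulting bounds are valid, and it does not count the cost of the survey.

**Correlations that have to be learned.** We study the whole process, survey included. The player may show several arms to one user, as in [5], and pays for every reward that it sees. Its prior knowledge is an arbitrary class $\mathcal F$ of joint laws on which it hopes to be fast. It must remain correct outside $\mathcal F$. Asymptotic theory does not settle this problem, because the cost of learning the correlation disappears as $\delta\to0$. At a fixed $\delta$, that cost can cancel the entire gain.

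**The effective number of arms is a code length.** Our main result, Theorem 3, is the formula in the abstract. Among drift-robust algorithms, the following plan is optimal up to logarithms for every such class. Spend $n$ samples learning to compress reward vectors. If the code that results uses $H$ nats per user, solve the problem at the price of an $H$-armed bandit, plus about $1/\Delta$ checks per arm.

**Proposed algorithm and its converse.** Our M-Racing algorithm takes any probabilistic model of the reward vector. It is correct however wrong the model is, and its cost is governed by the model's cross-entropy (Theorem 1). The converse (Theorem 2) is the main technical step. Suppose that a robust algorithm uses $T$ samples on $\mathcal F$. Then $O(\log K)$ of its runs contain enough information to compress a new user to about $T\Delta^2/\log(1/\delta)$ nats. Robustness is needed for so few runs to suffice: on independent, identically distributed users, one can sometimes exploit a correlation long before one can predict with it (Theorem 4).

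**Organization of the rest of the paper.** Section 2 defines the model and Section 3 reviews earlier work. Section 4 presents M-Racing. Section 5 states the results with proof sketches, and Section 6 lists open questions. Complete proofs are in the appendices.

## 2 The Correlated Multi-Armed Bandit Model

### 2.1 Problem formulation

There are $K\ge2$ arms with rewards in $\mathcal X=\{0,1/b,\dots,1\}$. Clicks correspond to $b=1$ and five-star ratings to $b=4$. Logarithms are natural, $\delta\le1/100$, and $L=\log(1/\delta)$. The letter $c$ denotes positive constants that depend only on $b$ and may change from line to line. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides factors polylogarithmic in $K/\Delta$.

At step $i$ the player knows the history $\mathcal H_{i-1}$ of its earlier moves and observations. Possibly at random, it either stops and names an arm or chooses a nonempty *slate* $A_i$ of arms. In the second case a new user with reward vector $R\in\mathcal X^K$ arrives, and the player sees $R_{A_i}$. The number of samples is $N=\sum_i|A_i|$.

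An *environment* assigns to each history the law $Q_i$ of the next user. Given the history, that user is independent of the player's next move. An *instance* is an environment with a constant law $P$. We write $P_A$ for its marginal on $A$, $\mu_k$ for its means, $k^*$ for its best arm and $\Delta_k=\mu_{k^*}-\mu_k$ for its gaps. All classes are nonempty and consist of instances with a unique best arm.

**Definition 1 (Correct and robust algorithms).** An algorithm is *$\delta$-correct* if, on every instance with a unique best arm, it names another arm with probability at most $\delta$. It is *$\delta$-robust* if, in addition, it names arm $a$ with probability at most $\delta$ in every environment where some fixed arm $k$ satisfies $\mathbb E_{Q_i}R_k>\mathbb E_{Q_i}R_a$ after every history.

A robust algorithm thus avoids an arm that was worse than a fixed rival throughout the campaign, even if the population changed. We measure sample complexity on instances only:
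$$T_\delta(\mathcal F)=\inf_{\delta\text{-robust algorithms}}\ \sup_{P\in\mathcal F}\ \mathbb E_P N .$$

**Remark 1.** An algorithm that shows one arm per user behaves identically on $P$ and on the product of its marginals. Larger slates are therefore necessary if correlation is to help without being trusted.

**Definition 2 (Regular instances).** For $\Delta\le1/100$, an instance is *$\Delta$-regular* if $\Delta_k\in[\Delta,2\Delta]$ for all $k\ne k^*$, and $\operatorname{Var}(R_{k^*}-R_k)\ge1/10$ for at least one $k$.

Regularity allows arbitrary dependence. Take any binary reward vector, complement all of it with probability $1/2$, and add an independent arm of mean $1/2+\Delta$. The result is regular, and its entropy has changed by at most two bits.

### 2.2 Models and the learning curve

A *model* is a law $M$ on $\mathcal X^K$. Its cross-entropy $H(P,M)=\mathbb E_P\log(1/M(R))$ is the expected ideal code length of a user under $M$. It equals $H(P)+\mathrm{KL}(P\|M)$, where $H(P)$ is the Shannon entropy. We write $U$ for the uniform model.

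**Definition 3 (Learning curve).** A *learner* chooses slates adaptively and then outputs a model $M$. We set
$$H_{\mathcal F}(n)=\inf\ \sup_{P\in\mathcal F}\mathbb E\,H(P,M),$$
where the infimum is over learners that always use at most $n$ samples.

### 2.3 Special case: an unknown latent random source

In the latent source model of [4, 6], rewards are tied together by a hidden user type, and the player knows the type-to-reward maps or bounds on them. Suppose instead that the player knows only that there are at most $m$ types, each with a fixed reward vector. This gives the class $\mathcal F_m$ of $\Delta$-regular binary instances supported on at most $m$ points. Corollary 2 determines its sample complexity.

## 3 Related Prior Work

### 3.1 Best-arm identification with dependent arms

The table compares guarantees when all gaps are of order $\Delta$. Logarithms in $K$ and $1/\Delta$ are omitted.

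| Algorithm | Arms per user | Prior information | Samples |
|---|---|---|---|
| LUCB [2] | one | none | $LK/\Delta^2$ |
| C-LUCB [4] | one | pseudo-rewards, assumed valid | $LC/\Delta^2$ for $C$ competitive arms, plus a term bounded as $\delta\to0$ |
| Saad et al. [5] | several | none | $L\sum_k\operatorname{Var}(R_{k^*}-R_k)/\Delta^2+LK/\Delta$ |
| M-Racing | several | any model $M$ | $L(1+H(P,M))/\Delta^2+LK/\Delta$ |

The closest work is that of Saad, Blanchard and Verzelen [5], whose sampling protocol we use. They also give refinements that compare an arm with other suboptimal arms or with convex combinations of arms. They leave open a lower bound for general dependence.

Prediction-based variance reduction has recently been studied for mean estimation from subsets of variables [7] and for identification with a proxy reward [8]. Selective queries for model evaluation are studied in [9]. The optimality theorem of [7] concerns classes defined by a covariance matrix. We know of no earlier result that characterizes identification by the entropy, or by the learnability, of the reward vector.

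### 3.2 General structured problems and drift

The optimal coefficient of $\log(1/\delta)$ as $\delta\to0$ is known in great generality as the value of a game [10, 11]. Finite-confidence analyses of such methods [12, 13] add remainder terms without matching lower bounds. The cost of learning the correlation lies in those remainders. Identification under non-stationary rewards is studied in [14, 15] with one arm per round.

### 3.3 Techniques that we borrow

M-Racing combines multilevel Monte Carlo with a random level [16, 17], tests by betting [18], and successive elimination [1]. Its choice of slates, and the proof of Theorem 2(b), use the entropy argument known as pinning or correlation rounding [19, 20]. The converse starts from the change of measure of [3]. Lemma 3 is a finite-gap analogue of the representation of influence functions for missing data [21]. Lemma 4 is a quantitative Poisson form of the Hsu–Robbins theorem [22].

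## 4 Proposed M-Racing Algorithm

### 4.1 Pseudo-rewards from a model

Given a model $M$, let $\tilde M=(M+U)/2$.

**Definition 4 (Model pseudo-reward).** The pseudo-reward of arm $k$ given a set $S$ of arms is $s_{k,S}(x)=\mathbb E_{\tilde M}[R_k\mid R_S=x_S]$.

Unlike the pseudo-rewards of [4], these condition on several arms and need not be upper bounds. The following routine finds a small set $S$ from which every arm of $A$ can be predicted with squared error about $v$. It uses a confidence parameter $\beta$, specified below.

**Fit$(A,v)$.** Start with $B=A$ and $S=\emptyset$. While $B$ is nonempty, make the following *pass*.

1. Show the slate $B$ to $\lceil3\beta/v\rceil$ users.
2. Order $B$ uniformly at random, and let $B_t$ be its first $t$ arms. Call $k\in B$ *covered at $t$* if $(R_k-s_{k,B_t}(R))^2$ averages at most $2v$ over these users.
3. Take the least $t\ge0$ at which at least half of $B$ is covered. Add $B_t$ to $S$, set $f_k=s_{k,B_t}$ for each covered arm, and remove the covered arms from $B$.

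Return $S$ and $(f_k)_{k\in A}$. The value $t$ in step 3 exists because every arm of $B_t$ is covered at $t$.

### 4.2 M-Racing algorithm

The algorithm runs in epochs $u=1,2,\dots$. Epoch $u$ starts afresh with all arms active and uses $\beta=\beta_u=\log(40K^2u^4/\delta)$. It is abandoned just before it would exceed $2^u$ samples. It consists of phases $r=1,2,\dots$. With active set $A$, phase $r$ proceeds as follows.

1. **Sampling strategy.** For $j=1,\dots,r$, let Fit$(A,2^{-j})$ return $S_j$ and $(f_{k,j})$. Put $S_0=\emptyset$, $f_{k,0}=0$, $S_{r+1}=A$ and $f_{k,r+1}(x)=x_k$. Let $\pi_j=2^{-j}$ for $j\le r$ and $\pi_{r+1}=2^{-r}$. In each of $n_r=\lceil800(r+1)\beta4^r\rceil$ *betting rounds*, draw a fresh $J\sim\pi$ and show $S_J\cup S_{J-1}$, or any one arm if this set is empty. Record
$$\hat R_k=\frac{f_{k,J}(R)-f_{k,J-1}(R)}{\pi_J},\qquad k\in A .$$

2. **Elimination criteria.** Let $\theta=2^{-r}/(200(r+1))$. For $a,k\in A$, declare that *$a$ beats $k$* if the product of $1+\theta(\hat R_a-\hat R_k)$ over the betting rounds is at least $e^\beta$. Declarations last until the end of the epoch. An arm that has not been beaten is a *leader*. If there is no leader, abandon the epoch. Otherwise deactivate each arm that has been beaten by every leader.

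3. **Stopping criteria.** If some arm has beaten all other arms, stop and name it.

The differences $f_{k,j}-f_{k,j-1}$ telescope, so $\hat R_k$ is unbiased for $R_k$ for every user and every model. A good model only makes the slates smaller.

## 5 Sample Complexity Results

### 5.1 From compression to identification

For the next statement, number the arms by decreasing mean and put $\Delta_1=\Delta_2$. Let $\ell_k=\mathbb E_P\log\big(1/M(R_k\mid R_1,\dots,R_{k-1})\big)$, so that $\sum_k\ell_k=H(P,M)$.

**Theorem 1.** *For every model $M$, M-Racing is $\delta$-robust. On every instance with a unique best arm and $H(P,M)<\infty$,*
$$\mathbb E N\le c\,L\log^4\!\Big(\frac K{\Delta_2}\Big)\Big[\frac1{\Delta_2^2}+\sum_{k=1}^K\Big(\frac{\ell_k}{\Delta_k^2}+\frac1{\Delta_k}\Big)\Big].$$
*For every $M$, the same bound also holds with each $\ell_k$ replaced by $\log(b+1)$.*

*Proof sketch.* An arm whose pseudo-reward has squared error above $v$ contributes more than $v$ to the code length. By the chain rule, about $H(P,M)/v$ arms then suffice to predict all others to error $v$. That slate is shown to only a fraction $v$ of the users. Details are in Appendix B.

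### 5.2 From identification to compression

**Theorem 2.** *Let $\mathcal F$ be any class whose gaps are all at most $\Delta\le1$. Suppose that an algorithm has $\mathbb E_PN\le T$ for all $P\in\mathcal F$, where $T\ge1$.*

*(a) If it is $\delta$-robust, then*
$$H_{\mathcal F}(cT\log K)\le c\Big(1+K\Delta+\frac{T\Delta^2}{L}\Big)\log^2K .$$

*(b) If it is only $\delta$-correct, then*
$$H_{\mathcal F}(cK^2T^2)\le c\Big(1+K\Delta+\frac{T\Delta^2}{L}\Big)\log K .$$

*Proof sketch.* Put a prior on $\mathcal F$. An adversary can tilt the posterior predictive law at every step so that arm $k$ is never worse than $k^*$. A robust algorithm must detect every such tilt. By duality, its transcript then yields a nearly unbiased, low-variance estimator of $R_{k^*}-R_k$ that uses only the slates it was likely to play.

Now replay those slates on a single new user as a Poisson process, and guess each reward just before it is first revealed. An arm that the algorithm samples $N_k$ times is guessed wrongly with probability about $\Delta+N_k\Delta^2/L$. The list of wrong guesses is a short code for the user. Details are in Appendices C and D.

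### 5.3 The optimal sample complexity

**Theorem 3.** *For any class $\mathcal F$ of $\Delta$-regular instances, let*
$$\Psi_\delta(\mathcal F)=\min_{n\ge0}\Big\{n+L\Big(\frac{H_{\mathcal F}(n)}{\Delta^2}+\frac K\Delta\Big)\Big\}.$$
*Then, for every $\delta\le1/100$,*
$$\frac{\Psi_\delta(\mathcal F)}{c\log^2K}\ \le\ T_\delta(\mathcal F)\ \le\ c\log^4(K/\Delta)\,\Psi_\delta(\mathcal F).$$

The proof is in Appendix E. When there is nothing to learn, the lower bound does not need robustness.

**Corollary 1 (Entropy law).** *On a $\Delta$-regular instance $P$, every $\delta$-correct algorithm satisfies*
$$\mathbb EN\ge\frac{L}{c\log K}\Big(\frac{H(P)}{\Delta^2}+\frac K\Delta\Big).$$
*If $P\le\Gamma M$ pointwise, M-Racing uses $\tilde O\big(L(H(P)+\log\Gamma)/\Delta^2+LK/\Delta\big)$ samples in expectation.*

This quantifies the transfer between demographics that motivates [4]. Let $M$ describe a surveyed population, and let the target be an unknown subpopulation of relative size $1/\Gamma$. Not knowing which subpopulation it is costs only $\log\Gamma$ additional effective arms.

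**Corollary 2 (Unknown latent source).** *For $m\ge4$ and $\delta=1/100$,*
$$T_\delta(\mathcal F_m)=\tilde\Theta\Big(\frac1{\Delta^2}+\frac K\Delta\min\Big\{\sqrt m,\frac1\Delta\Big\}\Big).$$

For $m\le\Delta^{-2}$, this rate is attained by surveying about $\sqrt m/\Delta$ users on all arms and then running M-Racing.

### 5.4 Identification without prediction

**Theorem 4.** *Let $K$ be a sufficiently large power of two, $\Delta=K^{-1/2}$ and $\delta=1/100$. There is a class $\mathcal F$ of $\Delta$-regular binary instances with the following properties.*

1. *Some $\delta$-correct algorithm uses $\tilde O(K^{7/4})$ samples in expectation on every $P\in\mathcal F$.*
2. *$H_{\mathcal F}(n)\ge K/4$ for all $n\le K^2/2$. Consequently $T_\delta(\mathcal F)=\tilde\Omega(K^2)$.*

Theorem 2(a) is therefore false for algorithms that are merely correct, and some polynomial overhead in Theorem 2(b) is unavoidable.

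*Proof sketch.* User types come in pairs with complementary rewards. The player verifies that all types are equally frequent and that matching users have complementary rewards. Both tests need far fewer samples than learning the rewards does. Details are in Appendix F.

### 5.5 Comparison with pairwise methods

Let $K=2^d$ and $\Delta=1/K$. Let $K-1$ arms be the nonzero parities of $d$ fair bits, and add an independent arm of mean $1/2+\Delta$. All pairs of arms are independent, so LUCB and the bound of [5] in Section 3 give about $K^3L$ samples. The entropy is at most $\log(2K)$, and M-Racing with $M=P$ uses $\tilde O(K^2L)$ samples. With no knowledge beyond the number of types, Corollary 2 still gives $\tilde O(K^{5/2})$ at $\delta=1/100$.

## 6 Concluding Remarks

For drift-robust identification with comparable gaps, correlation saves samples to the extent that it can be learned and used for compression. Several questions remain open.

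**Unequal gaps.** Theorems 1 and 2 hold for arbitrary gaps, but we have shown that they match only for comparable ones. A clearly inferior arm may be worth sampling because it predicts its rivals.

**The overhead without drift.** Theorems 2(b) and 4 show that this overhead is polynomial. They do not determine its exponent.

**Adaptive questionnaires.** Our converse uses the fact that a slate is fixed before the user responds. It does not cover choosing a user's next arm after seeing that user's earlier rewards.

**Computation.** M-Racing is efficient given the model's conditional means. The reduction in Theorem 2 is only information-theoretic.

## Appendix A. Standard Results from Previous Works

For a given algorithm, let $\rho_i(A)$ be the probability, given $\mathcal H_{i-1}$, that step $i$ plays slate $A$. It is zero after the algorithm halts. It is a function of the history and does not depend on the environment.

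**Fact 1 (Change of measure; cf. [3]).** Let $\mathbb P$ and $\mathbb Q$ be the laws of the transcript of an algorithm with boundedly many steps, in environments $(P_i)$ and $(Q_i)$. The chain rule gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\mathbb E_{\mathbb P}\sum_i\sum_A\rho_i(A)\,\mathrm{KL}(P_{i,A}\|Q_{i,A}).$$
By data processing, an event $E$ with $\mathbb Q(E)\le\delta$ satisfies $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(E)L-\log2$.

**Fact 2 (Tilting).** Suppose that $\mathbb E_Pg=0$, $|g|\le1/2$ and $Q=(1-g)P$. Then $\mathrm{KL}(P_A\|Q_A)\le\mathbb E_P\big[\mathbb E_P[g\mid R_A]^2\big]$. This follows from $-\log(1-y)\le y+y^2$ for $|y|\le1/2$.

**Fact 3 (Minimax theorem).** Consider a decision problem with finitely many states and bounded loss. Suppose that for every prior some rule has average loss at most $v$. Then for every $\varepsilon>0$ some randomized rule has expected loss at most $v+\varepsilon$ in every state.

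**Fact 4 (Uniformity testing [23]).** With $O(\sqrt d\,\varepsilon^{-2}\log(1/\eta))$ independent samples, one can distinguish the uniform law on $d$ points from every law at total variation distance at least $\varepsilon$, with error probability at most $\eta$.

## Appendix B. Proof of Theorem 1

Write $\tilde H(A)=\mathbb E_P\log(1/\tilde M_A(R_A))$. This is increasing in $A$. Let $e(k,S)=\mathbb E_P(R_k-s_{k,S}(R))^2$. Since rewards lie in $[0,1]$,
$$(x_k-s_{k,S}(x))^2\le|x_k-s_{k,S}(x)|\le1-\tilde M(x_k\mid x_S)\le\log\frac1{\tilde M(x_k\mid x_S)}.$$
By the chain rule, every ordering $k_1,k_2,\dots$ of a set $B\subseteq A$ therefore satisfies
$$\sum_{t\ge0} e(k_{t+1},\{k_1,\dots,k_t\})\le\tilde H(A).\tag{1}$$

**Lemma 1.** *On an instance, Fit$(A,v)$ with $v\le1$ uses at most $c\beta|A|/v$ samples. There is an event $E$ of probability at least $1-4K^2e^{-\beta}$ on which $\mathbb E_P(R_k-f_k)^2\le4v$ for all $k\in A$. Moreover, $\mathbb E[|S|\mathbf 1_E]\le c\tilde H(A)\log K/v$.*

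*Proof.* Each pass at least halves $B$. There are thus at most $1+\log_2K$ passes, and the sizes of $B$ sum to at most $2|A|$. This gives the sample bound.

Let $E$ be the event that, in every pass, $k$ is covered at $t$ whenever $e(k,B_t)\le v$, and is not covered at $t$ whenever $e(k,B_t)>4v$. By the multiplicative Chernoff bounds, each pair $(k,t)$ violates this with probability at most $e^{-\beta}$. There are at most $4K^2$ pairs over all passes.

Fix a pass, and let $t^*$ be the first $t$ at which at least half of $B$ has $e(k,B_t)\le v$. On $E$, the pass adds at most $t^*$ arms to $S$. If $t<t^*$, more than half of $B$ has $e(k,B_t)>v$, and none of these arms lies in $B_t$. The next arm in the random order is then one of them with conditional probability above $1/2$. Taking expectations in (1) gives $(v/2)\,\mathbb Et^*\le\tilde H(A)$. Summing over the passes completes the proof. ∎

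We call a fit *successful* if its event $E$ occurs.

**Lemma 2.** *Consider active arms $a,k$ in phase $r$, run without the epoch's sample limit. Condition on everything before the betting rounds.*

*(i) If $\mathbb E_{Q_i}R_a\le\mathbb E_{Q_i}R_k$ after every history, then $a$ is declared to beat $k$ with probability at most $e^{-\beta}$.*

*(ii) On an instance with $\mu_a-\mu_k\ge2^{-r}$, if the fits of the phase were successful, this declaration is made with probability at least $1-e^{-\beta}$.*

*Proof.* Let $X=\hat R_a-\hat R_k$. Then $|\theta X|\le1/200$, and the mean of $X$ given the past and the current user is $R_a-R_k$. In case (i) the product is a nonnegative supermartingale, and Markov's inequality applies.

In case (ii), $\mathbb E(R_k-f_{k,j})^2\le4\cdot2^{-j}$ for $0\le j\le r+1$ and every active arm. Hence $\mathbb E(f_{k,j}-f_{k,j-1})^2\le24\cdot2^{-j}\le24\pi_j$, which gives $\mathbb EX^2\le96(r+1)$. From $1/(1+y)=1-y+y^2/(1+y)$ we obtain
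$$\mathbb E\frac1{1+\theta X}\le1-\theta2^{-r}+100(r+1)\theta^2=1-\frac{\theta2^{-r}}2 .$$
The reciprocal of the product thus has mean at most $\exp(-n_r\theta2^{-r}/2)\le e^{-2\beta}$. Markov's inequality gives (ii). ∎

**Correctness and robustness.** Phase $r$ costs at least $4^r$ samples, so epoch $u$ starts at most $u$ phases. An error of either kind in Definition 1 requires a declaration covered by Lemma 2(i). Its probability is at most $\sum_uuK^2e^{-\beta_u}\le\delta$.

**Cost of one epoch.** Put $\lambda=\log(K/\Delta_2)$ and $r^*=\max\{1,\lceil\log_2(1/\Delta_2)\rceil\}$. For $r\le r^*$, let $C_r=\{k:\Delta_k<4\cdot2^{-r}\}$. This is an initial segment of the arms and contains arm 1.

Run at most $r^*$ phases of an epoch $u\ge r^*$ without its sample limit. With probability at least $1-5K^2u^2e^{-\beta_u}\ge7/8$, all fits succeed and neither kind of failure in Lemma 2 occurs. Call this event $\mathcal E$.

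On $\mathcal E$, arm 1 is always a leader. After phase $r$, every leader is within $2^{-r}$ of the best mean. Every active suboptimal arm with gap at least $2\cdot2^{-r}$ has then been beaten by all leaders. The active set of phase $r$ is therefore contained in $C_r$. Arm 1 has beaten every deactivated arm, so the algorithm stops by the end of phase $r^*$.

Given the fits, a betting round costs at most $1+2\sum_{j\le r}2^{-j}|S_j|+2^{-r}|A|$ in expectation. By Lemma 1, the expectation of the epoch's cost times $\mathbf 1_{\mathcal E}$ is at most $\beta_uG$, where
$$G=c\lambda^3\sum_{r\le r^*}\Big(4^r\big(1+\tilde H(C_r)\big)+2^r|C_r|\Big).$$

**Summing over epochs.** Let $u_0$ be the least $u$ with $2^u\ge8\beta_uG$. This inequality forces $u\ge r^*$, and it persists for larger $u$ because $\beta_{u+1}\le2\beta_u$. By Markov's inequality, each epoch $u\ge u_0$ stops the algorithm with conditional probability at least $3/4$. Hence
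$$\mathbb EN\le\sum_{u\le u_0}2^u+\sum_{u>u_0}2^u4^{-(u-u_0)}\le3\cdot2^{u_0}\le48\beta_{u_0}G .$$

Since $\tilde M\ge M/2$ and $\tilde M\ge U/2$,
$$\tilde H(C_r)\le\log2+\min\Big\{\sum_{k\in C_r}\ell_k,\ |C_r|\log(b+1)\Big\}.$$
The second bound gives $\log G\le c\lambda$. Thus $u_0\le c\log(G\beta_1)$ and $\beta_{u_0}\le c(\lambda+L)\le c\lambda L$. Finally, $k\in C_r$ only if $2^r<4/\Delta_k$. Summing the geometric series in $G$ proves both bounds of the theorem. ∎

## Appendix C. Intermediate Lemmas for the Converse

Fix an arm $a$ and write $D_k(x)=x_a-x_k$. Given slate weights $w_A\ge0$, a *proxy* consists of a constant $z$ and functions $f_A$ of $x_A$. Its value is $F=z+\sum_Aw_Af_A$. It is *good for $(P,k)$* if
$$\mathbb E_P|D_k-F|\le2000\Delta\qquad\text{and}\qquad\sum_Aw_A\mathbb E_Pf_A^2\le2000\Delta^2 .$$

**Lemma 3.** *Suppose that $\mathbb E_PD_k\le\Delta$, and that $\sum_Aw_A\mathrm{KL}(P_A\|Q_A)\ge1$ for every $Q$ with $\mathbb E_QD_k\le0$. Then some proxy satisfies $\mathbb E_P|D_k-F|\le3\Delta$ and $\sum_Aw_A\mathbb E_Pf_A^2\le\Delta^2$.*

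*Proof.* The values of the proxies that satisfy the second inequality form a convex set $\mathcal V\subseteq L^1(P)$. Suppose that none is within $3\Delta$ of $D_k$. By separation, there is a function $g$ with $|g|\le1$ and
$$\mathbb E_P[gD_k]\ge3\Delta+\sup_{F\in\mathcal V}\mathbb E_P[gF].$$
Since $z$ is free, $\mathbb E_Pg=0$. By Cauchy–Schwarz and its equality case, the supremum equals $\Delta s$, where $s^2=\sum_Aw_A\mathbb E_P\big[\mathbb E_P[g\mid R_A]^2\big]$.

Let $\theta=\Delta/\mathbb E_P[gD_k]\le1/(3+s)$ and $Q=(1-\theta g)P$. Then $\mathbb E_QD_k\le0$. Fact 2 gives $\sum_Aw_A\mathrm{KL}(P_A\|Q_A)\le\theta^2s^2<1$, a contradiction. ∎

**Lemma 4.** *Let jumps of sizes $y_A$ arrive as independent Poisson processes of rates $w_A$. Let $Y_t$ be the sum of the jumps before time $t$, minus its mean, and let $\sigma^2=\sum_Aw_Ay_A^2$. For every $\varepsilon>0$,*
$$\int_0^\infty\Pr(|Y_t|\ge\varepsilon t)\,dt\le35\sigma^2/\varepsilon^2 .$$

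*Proof.* We may assume $\sigma>0$. Put $t_0=\sigma^2/\varepsilon^2$ and fix $t\ge2t_0$. Call $A$ large if $|y_A|>\varepsilon t$, and small otherwise.

The mean of the sum of the large jumps has absolute value at most $\sigma^2/\varepsilon\le\varepsilon t/2$. The centered sum of the small jumps has fourth moment at most $3t^2\sigma^4+t\sum_{\text{small}}w_Ay_A^4$. If $|Y_t|\ge\varepsilon t$, then either a large jump has occurred or this centered sum has absolute value at least $\varepsilon t/2$. Hence
$$\Pr(|Y_t|\ge\varepsilon t)\le t\sum_{\text{large}}w_A+\frac{48t_0^2}{t^2}+\frac{16}{\varepsilon^4t^3}\sum_{\text{small}}w_Ay_A^4 .$$
Over $t\ge2t_0$, the three terms integrate to at most $t_0/2$, $24t_0$ and $8t_0$. The range $t<2t_0$ adds at most $2t_0$. ∎

**Lemma 5 (Proxies give a code).** *Let $w^1,\dots,w^q$ be slate weights, and put $W=\sum_j\sum_A|A|w^j_A$. For each $k\ne a$ and $j\le q$, let a proxy $F^j_k$ with weights $w^j$ be given. There is a model $M_a$, depending only on these objects, such that*
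$$H(P,M_a)\le c(1+K\Delta+W\Delta^2)\log K$$
*whenever, for each $k\neq a$, at least $2q/3$ of its proxies are good for $(P,k)$.*

*Proof.* For each $(j,A)$, let slate $A$ arrive with label $j$ as a Poisson process of rate $w_A^j$. Let each singleton also arrive, without a label, at rate 1. All these processes are independent of each other and of the user. Let $\tau_k$ be the first arrival time of a slate containing $k$. It is exponential with some rate $\nu_k$, and $\sum_k\nu_k=W+K$.

Order the arms with $a$ first and the others by increasing $\tau_k$, breaking ties by index. Define
$$\hat D^j_k(t)=z^j_k+\frac1t\sum_{\substack{\text{arrivals }(j,A)\\\text{strictly before }t}}f^j_{k,A}(x_A).$$
Guess $x_k$ by rounding $x_a-\operatorname{median}_j\hat D^j_k(\tau_k)$ to the nearest point of $\mathcal X$. This guess uses only coordinates that precede $k$.

Let $\varepsilon=1/(4b)$ and fix $x$. The time $\tau_k$ is independent of the arrivals of slates that avoid $k$. On $\{\tau_k\ge t\}$, only those arrivals enter $\hat D^j_k(t)$. Therefore
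$$\Pr\big(|\hat D_k^j(\tau_k)-F_k^j(x)|\ge\varepsilon\big)=\nu_k\int_0^\infty\Pr\big(\tau_k\ge t,\ |\hat D_k^j(t)-F_k^j(x)|\ge\varepsilon\big)\,dt .$$
By Lemma 4, this is at most $35\nu_k\varepsilon^{-2}\sum_Aw_A^jf^j_{k,A}(x_A)^2$. Now draw $x$ from $P$ and apply Markov's inequality to $|D_k-F^j_k|$. For a good proxy,
$$\Pr\big(|\hat D_k^j(\tau_k)-D_k|\ge2\varepsilon\big)\le c(\Delta+\nu_k\Delta^2).$$

A wrong guess requires at least $q/2$ estimates to be off by $2\varepsilon$ or more. At least $q/6$ of these come from good proxies. By Markov's inequality, the guess is wrong with probability at most $6c(\Delta+\nu_k\Delta^2)$. The number $Z$ of wrong guesses thus satisfies $\mathbb EZ\le c(K\Delta+W\Delta^2)$.

Given the arrivals, define a model as follows. Coordinate $a$ is uniform. Each later coordinate equals its guess with probability $1-1/K$, and is otherwise uniform on the other $b$ values. The code length of $x$ is at most $\log(b+1)+1+Z\log(bK)$. Let $M_a$ be the average of this model over the arrivals, and apply Jensen's inequality. ∎

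## Appendix D. Proof of Theorem 2

**Runs.** A *run* is an execution of the algorithm that is aborted just before it would exceed $100T$ samples. On each $P\in\mathcal F$, a run names the best arm with probability at least $0.98$.

A run has finitely many possible transcripts, and their probabilities are continuous in the environment. By approximation, a run names $a$ with probability at most $\delta$ on every instance $Q$ with $\mathbb E_QD_k\le0$ for some $k\ne a$. For a robust algorithm, the same holds in every environment with $\mathbb E_{Q_i}D_k\le0$ after all histories.

**Reductions.** Our learners watch a fixed number of runs and map the transcripts to a model. A randomized map can be replaced by its average, by convexity. The set of maps is compact, and $\mathbb E\,H(P,M)$ is lower semicontinuous in the map. By the finite intersection property, we may assume that $\mathcal F$ is finite.

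Let $\mathcal F_a$ consist of the instances in $\mathcal F$ with best arm $a$. We construct a model $M_a$ for each $a$, taking $M_a=U$ if $\mathcal F_a$ is empty. The learner outputs $M=(U+\sum_aM_a)/(K+1)$, which satisfies
$$H(P,M)\le\log(K+1)+\min\{H(P,M_a),\,K\log(b+1)\}.\tag{2}$$

**Lemma 6 (One run gives a proxy).** *Suppose that the algorithm is $\delta$-robust, and let $k\ne a$. There is a randomized map from the transcript of one run to a proxy with weights $w_A=\sum_i\rho_i(A)/L$, such that for every $P\in\mathcal F_a$ the proxy is good for $(P,k)$ with probability at least $3/4$.*

*Proof.* By Fact 3, it is enough to succeed with probability $0.77$ when $P$ is drawn from an arbitrary known prior on $\mathcal F_a$.

Let $P_i=\mathbb E[P\mid\mathcal H_{i-1}]$, defined as any member of $\mathcal F_a$ on histories of probability zero. The run has the same law as a run in the environment $(P_i)$. Also $\mathbb E_{P_i}D_k\le\Delta$. Define
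$$\kappa_i=\min_{Q:\ \mathbb E_QD_k\le0}\ \sum_A\rho_i(A)\,\mathrm{KL}(P_{i,A}\|Q_A).$$
The minimum is finite because $Q=U$ is allowed, and it is attained at some $Q_i$. Both $\kappa_i$ and $Q_i$ are functions of $\mathcal H_{i-1}$. Put $\gamma=L/50$. Let $\zeta$ be the first $i$ with $\kappa_1+\dots+\kappa_i>\gamma$, and let $\zeta=\infty$ if there is none.

*Step 1: $\zeta$ is usually finite.* Consider the hybrid environment that uses $Q_i$ for $i<\zeta$ and $P_i$ afterwards. By Fact 1, the divergence from the actual run to the hybrid run is $\mathbb E\sum_{i<\zeta}\kappa_i\le\gamma$.

Let $E$ be the event that the run names $a$ and $\zeta=\infty$. It has the same probability in the hybrid as in the environment $(Q_i)$, and by robustness that probability is at most $\delta$. Fact 1 gives $\Pr(E)\le(\gamma+\log2)/L<0.18$ for the actual run. Thus $\Pr(\zeta<\infty)\ge0.8$.

*Step 2: combining the steps of the run.* Whenever $\kappa_i>0$, apply Lemma 3 to $P_i$ with weights $\rho_i/\kappa_i$. This gives $F_i=z_i+\sum_A(\rho_i(A)/\kappa_i)f_{i,A}$, determined by $\mathcal H_{i-1}$, with
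$$\mathbb E_{P_i}|D_k-F_i|\le3\Delta,\qquad\sum_A\rho_i(A)\,\mathbb E_{P_i}f_{i,A}^2\le\kappa_i\Delta^2 .$$
Let
$$\alpha_i=\frac1\gamma\min\Big\{\kappa_i,\ \Big(\gamma-\sum_{j<i}\kappa_j\Big)_+\Big\}.$$
Then $\alpha_i$ is determined by $\mathcal H_{i-1}$ and $\alpha_i\le\kappa_i/\gamma$. Moreover $\sum_i\alpha_i\le1$, with equality if $\zeta<\infty$.

Take $F=\sum_i\alpha_iF_i$, omitting steps with $\kappa_i=0$. This is a proxy with the stated weights, where $w_Af_A=\sum_i\rho_i(A)(\alpha_i/\kappa_i)f_{i,A}$ and $f_A=0$ if $w_A=0$. By Cauchy–Schwarz,
$$w_Af_A^2\le L\sum_i\rho_i(A)(\alpha_i/\kappa_i)^2f_{i,A}^2 .$$

*Step 3: quality under the true law.* If a function $\varphi$ on $\mathcal X^K$ is determined by $\mathcal H_{i-1}$, then $\mathbb E[\mathbb E_P\varphi\mid\mathcal H_{i-1}]=\mathbb E_{P_i}\varphi$. Applying this term by term,
$$\mathbb E\sum_Aw_A\mathbb E_Pf_A^2\le L\Delta^2\,\mathbb E\sum_i\frac{\alpha_i^2}{\kappa_i}\le\frac{L\Delta^2}\gamma=50\Delta^2,$$
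$$\mathbb E\big[\mathbf 1_{\zeta<\infty}\,\mathbb E_P|D_k-F|\big]\le\mathbb E\sum_i\alpha_i\,\mathbb E_{P_i}|D_k-F_i|\le3\Delta .$$
By Markov's inequality, the proxy is good with probability at least $0.8-53/2000>0.77$. ∎

**Proof of part (a).** Watch $q=\lceil144\log K\rceil$ runs, at a cost of at most $100qT$ samples. Apply Lemma 6 to each run and each $k\ne a$, with independent randomization. The weights of a run do not depend on $k$.

Fix $P\in\mathcal F_a$. The runs are independent. By Hoeffding's inequality, arm $k$ has fewer than $2q/3$ good proxies with probability at most $e^{-q/72}\le K^{-2}$. The bound of Lemma 5 therefore applies with probability at least $1-1/K$. Also $\mathbb EW\le qT/L$. Taking expectations in (2) gives
$$\mathbb E\,H(P,M)\le c\big(1+K\Delta+qT\Delta^2/L\big)\log K .\qquad∎$$

**Proof of part (b).** Watch $q=\lceil5000TK^2\log(b+1)\rceil$ runs. Fix a prior on $\mathcal F_a$. Let $\mathcal D_j$ be the first $j$ transcripts and let $\bar P_j=\mathbb E[P\mid\mathcal D_j]$. Let $h_j=\mathbb E\,H(\bar P_j)$, which is the conditional entropy of a fresh user $R$ given $\mathcal D_j$.

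The sequence $h_j$ is nonincreasing and $h_0\le K\log(b+1)$. Some $j<q$ therefore has $h_j-h_{j+1}\le1/(5000TK)$.

Given $\mathcal D_j$, run $j+1$ is a run in the environment $P_i=\mathbb E[P\mid\mathcal D_j,\mathcal H_{i-1}]$. Compare it with a run on the *instance* $\bar P_j$. By Fact 1 and data processing, the expected divergence between the two is at most
$$\sum_{i\le100T}\mathbb E\,\mathrm{KL}(P_i\|\bar P_j)=\sum_{i\le100T}I(R;\mathcal H_{i-1}\mid\mathcal D_j)\le100T(h_j-h_{j+1})\le\frac1{50K}.$$
With probability at least $1-1/K$ over $\mathcal D_j$, the divergence is at most $1/50$. On that event, Pinsker's inequality shows that a run on $\bar P_j$ names $a$ with probability at least $0.88$.

Let $w_A$ be $2/L$ times the expected number of uses of slate $A$ in a run on $\bar P_j$. Then $\sum_A|A|w_A\le200T/L$. Since $0.88L-\log2\ge L/2$, Fact 1 and correctness show that Lemma 3 applies to $\bar P_j$ for every $k\ne a$. Lemma 5, with one proxy per arm, now gives
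$$H(\bar P_j)\le c(1+K\Delta+T\Delta^2/L)\log K .$$

The exceptional event adds at most $\log(b+1)$ to $h_j$. The model $(\bar P_j+U)/2$ has bounded cross-entropy, whose average under the prior is at most $h_j+\log2$. Fact 3 gives a single $M_a$ that achieves the displayed bound in expectation, with a larger $c$, for every $P\in\mathcal F_a$. Inequality (2) completes the proof. ∎

## Appendix E. Proofs of Theorem 3 and the Corollaries

**Lemma 7.** *A $\Delta$-regular instance has $H(P)\ge1/40$. On such an instance, every $\delta$-correct algorithm satisfies $L(K/\Delta+1/\Delta^2)\le c\,\mathbb EN$.*

*Proof.* Let $a=k^*$, and choose $l$ with $\operatorname{Var}D_l\ge1/10$. Then $1/10\le4(1-\max_xP(x))\le4H(P)$. Also $1/10\le\mathbb E|D_l|\le2(1-\mu_a)+2\Delta$, so $1-\mu_a\ge1/25$.

Assume that $T=\mathbb EN$ is finite. Let $w_A$ be $2/L$ times the expected number of uses of $A$ in a run on $P$, so that $\sum_A|A|w_A\le2T/L$. By Fact 1, $\sum_Aw_A\mathrm{KL}(P_A\|Q_A)\ge1$ whenever $\mathbb E_QD_k\le0$ for some $k\ne a$. We use two choices of $Q$.

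First, replace $R_k$ by 1 with probability $\Delta_k/(1-\mu_k)$. Slates that avoid $k$ are unaffected. Every other slate has divergence at most $\log\frac{1-\mu_k}{1-\mu_a}\le50\Delta$. Thus $\sum_{A\ni k}w_A\ge1/(50\Delta)$ for each $k\ne a$.

Second, tilt $P$ by $g=\Delta_l(D_l-\Delta_l)/\operatorname{Var}D_l$. Here $|g|\le0.4$, and Fact 2 bounds every divergence by $\mathbb Eg^2\le40\Delta^2$. Thus $\sum_Aw_A\ge1/(40\Delta^2)$. ∎

**Proof of Theorem 3.** For the upper bound, fix $n$. Run a learner whose worst-case expected cross-entropy is at most $2H_{\mathcal F}(n)$, and give its output to M-Racing. The combined algorithm is robust because M-Racing is robust for every model. Theorem 1 gives the sample bound, and $H_{\mathcal F}(n)\ge1/40$ absorbs its term $1/\Delta_2^2$.

For the lower bound, let a robust algorithm have worst-case expected cost $T$ on $\mathcal F$. Apply Theorem 2(a) with $2\Delta$ in place of $\Delta$, and take $n=\lceil cT\log K\rceil$. Then
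$$\Psi_\delta(\mathcal F)\le c\big(T+L/\Delta^2+LK/\Delta\big)\log^2K\le cT\log^2K,$$
where the last step uses Lemma 7. ∎

**Proof of Corollary 1.** Apply Theorem 2(b) to $\{P\}$, whose learning curve is constant and equal to $H(P)$, and use Lemma 7. For the second claim, note that $H(P,M)\le H(P)+\log\Gamma$ and apply Theorem 1. ∎

**Proof of Corollary 2.** We estimate $\Psi_\delta(\mathcal F_m)$.

*Upper bound.* The uniform model gives $H_{\mathcal F_m}(0)\le K$, which settles the case $m>\Delta^{-2}$. Otherwise, show all arms to $u=\lceil\sqrt m/\Delta\rceil$ users. Output the average of $U$ and the uniform law on the vectors seen. The unseen vectors have expected mass $\sum_xP(x)(1-P(x))^u\le m/u$. Hence $H_{\mathcal F_m}(Ku)\le\log(2m)+Km/u$, which gives the claimed rate.

*Lower bound.* Let $m'=\lfloor m/2\rfloor-1$ and $\eta=\frac12\min\{1,\Delta\sqrt{m'}\}$. Draw an $m'\times K$ table of independent fair bits, and let $e_1=(1,0,\dots,0)$. A user is generated as follows.

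- With probability $\Delta$, the reward vector is $e_1$.
- With probability $\eta$, it is a uniformly chosen row of the table, complemented with probability $1/2$.
- Otherwise it is $e_1$, complemented with probability $1/2$.

All gaps equal $\Delta$, and every table gives a member of $\mathcal F_m$.

After each round, tell the learner the user's case, row and sign. Slates are chosen before the user is drawn, so $n$ samples reveal at most $\eta n$ table entries in expectation. The other entries remain independent fair bits. Conditioning also on the case, row and sign of a fresh user gives
$$H_{\mathcal F_m}(n)\ge\eta\,(K-\eta n/m')\log2 .$$
So either $n\ge Km'/(2\eta)\ge K\sqrt{m'}/\Delta$, or $H_{\mathcal F_m}(n)\ge\eta K/3$. Together with $H_{\mathcal F_m}(n)\ge1/40$, this gives the lower bound. ∎

## Appendix F. Proof of Theorem 4

**The class.** Arm 1 is an independent Bernoulli arm of mean $1/2+\Delta$. The next $\log_2K$ arms are independent fair bits, which form an address $I\in\{1,\dots,K\}$. One more arm is an independent fair bit $\xi$. The remaining $K'=K-\log_2K-2$ *table arms* have rewards $R_k=y_{I,k}\oplus\xi$. Let $\mathcal F$ range over all binary tables $y$. Every gap equals $\Delta$, and every instance is regular.

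**Learning is slow.** Draw $y$ uniformly, and reveal $(I,\xi)$ for every user, including the fresh one. Each sample exposes at most one entry of $y$. Hence $H_{\mathcal F}(n)\ge(K'-n/K)\log2$. For large $K$, this is at least $K/4$ when $n\le K^2/2$. Theorem 3 then gives $T_\delta(\mathcal F)=\tilde\Omega(K^2)$.

**The algorithm.** Perform three tests on fresh users.

1. Distinguish $\mu_1=1/2+\Delta$ from $\mu_1<1/2+\Delta/2$, with error probability at most $1/K$. By Hoeffding's inequality, this takes $\tilde O(K)$ samples.
2. Distinguish a uniform $(I,\xi)$ from one at total variation distance at least $\Delta/4$ from uniform, with error probability at most $1/K$. By Fact 4, this takes $\tilde O(K^{3/2})$ samples.
3. Show all arms to a Poisson number of users with mean $n=\sqrt{32K\log K/\Delta}$. Reject if two users have the same $I$, different $\xi$, and both have reward 1 on the same table arm. This takes $\tilde O(K^{7/4})$ samples in expectation.

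If all three tests pass, name arm 1. Otherwise run M-Racing with model $U$ and confidence parameter $\delta/2$.

On $\mathcal F$, the third test always passes. The fallback costs $\tilde O(K^2)$ and is used with probability at most $2/K$. The expected cost is therefore $\tilde O(K^{7/4})$.

**Correctness on every instance.** Suppose that $\mu_k>\mu_1$ for some $k$. We show that all three tests pass with probability at most $1/K$.

This is immediate unless $\mu_1\ge1/2+\Delta/2$ and $(I,\xi)$ is within $\Delta/4$ of uniform. In that case $\mu_k>1/2+\Delta/2$, so $k$ must be a table arm. Put
$$\alpha_{i,s}=\min\{1,\ 2K\Pr(I=i,\ \xi=s,\ R_k=1)\}.$$
Truncating these probabilities at $1/(2K)$ removes mass at most $\Delta/4$. Hence $\sum_{i,s}\alpha_{i,s}\ge2K(1/2+\Delta/4)$, and
$$\sum_i\alpha_{i,0}\alpha_{i,1}\ge\sum_i(\alpha_{i,0}+\alpha_{i,1}-1)\ge K\Delta/2 .$$

In the third test, the numbers of users with $I=i$, $\xi=s$ and $R_k=1$ are independent Poisson variables. Their means are at least $n\alpha_{i,s}/(2K)$, a quantity that is at most 1 for large $K$. Since $1-e^{-z}\ge z/2$ on $[0,1]$, address $i$ causes a rejection on arm $k$ with probability at least $n^2\alpha_{i,0}\alpha_{i,1}/(16K^2)$. These events are independent over $i$. The test therefore passes with probability at most
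$$\exp\Big(-\frac{n^2\Delta}{32K}\Big)=\frac1K .$$
The total error probability is at most $1/K+\delta/2\le\delta$. ∎
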